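# Minimum Cost Input-Output and Control Configuration Co-Design for Irreducible Plants: A Short Proof by Counting Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The co-design problem asks for the cheapest inputs, outputs and feedback links, under non-negative costs, that leave a structured linear plant without structurally fixed modes. Pequito, Kar and Pappas showed that it is NP-hard, and that it is solvable in a cubic number of operations when the dynamic matrix is irreducible. Their argument rests on a graph-theoretic characterization of structurally fixed modes. We prove both results directly from the definition of a fixed mode, with no digraphs, cycle families or structural controllability theory. For irreducible plants, a parameter count shows that one link from a nonzero output to a nonzero input generically moves every nonzero mode. The zero mode is decided by one determinant, whose expansion is the assignment problem solved by the algorithm. We also correct two small points in the printed statement of that algorithm.

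## I. INTRODUCTION

In a power network or a large production plant, every actuator, sensor and communication line has a price. The pattern of couplings between the states is usually known much better than their strength. A designer who has only this pattern must settle three questions:

- **Q1** Which of the available actuators should be bought?
- **Q2** Which of the available sensors should be bought?
- **Q3** Which sensors should be wired to which actuators?

A basic requirement is that no eigenvalue of the plant be immovable under the permitted feedback [1]. Pequito, Kar and Pappas [2] posed the problem of answering the three questions jointly, at minimum cost, under this requirement. Their main theorem states that an assignment algorithm solves it in cubic time when the dynamic matrix is irreducible.

This paper gives a short, self-contained proof of that theorem. The key step is a count. If a sensor failed to see a nonzero mode, the eigenvector equations would determine more plant parameters than they have unknowns. This is impossible when the parameters are independent.

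### Related Work

Fixed modes were introduced in [1] and characterized by a rank test in [3]. Sezer and Šiljak [4] gave algebraic conditions for their structural version. Pichai, Sezer and Šiljak [5] turned these into a criterion involving strongly connected components and disjoint cycles of the closed-loop digraph. See [6] for a recent treatment that allows dependent parameters.

The proof in [2] takes the criterion of [5] as given, and passes from cycles to assignments through a result of König. Moothedath, Chaporkar and Belur [7], [8] make the passage to perfect matchings explicit and treat reducible plants. They also start from [5], and [8] summarizes the irreducible case along these lines. In these arguments, the step that relates a zero pattern to eigenvalues lies inside the cited criterion. Here that step is proved, for irreducible plants, by the two short lemmas below, and the detour through digraphs disappears.

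Several ingredients are not ours. The algorithm and its two cases come from [2]. Proposition 1 is the irreducible case of the criterion of [5], written in terms of assignments. Reading assignments as non-cancelling terms of a determinant is classical [9], and Lemma 1 is a standard observation about rank-one feedback. The conclusion of Lemma 2 is known from structural controllability theory [10]–[12], and the use of algebraically independent parameters is developed at length in [13]. We know no earlier source for our proof of Lemma 2, although counting parameters is a familiar device. Our hardness proof uses the diagonal set cover construction found in [7]. ∘

The contributions of this paper are: (i) a proof from first principles that the algorithm of [2], with the corrections in Remark 1, is feasible and optimal for irreducible plants; (ii) a direct proof of NP-hardness for general plants; and (iii) short derivations of the two special cases treated in [2], again for irreducible plants.

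Section II states the problem, and Section III collects the tools. Section IV contains the results, whose proofs are in the Appendix. Section V gives examples, and Section VI concludes.

## II. PROBLEM STATEMENT

Consider the plant

$$\dot x=Ax+Bu,\qquad y=Cx,$$

with $n\ge1$ states, $p$ inputs and $m$ outputs. For a binary matrix $\bar M$, let $[\bar M]$ be the set of real matrices that vanish wherever $\bar M$ does. The other entries are called *free*. We are given patterns $\bar A,\bar B,\bar C$, and an *instance* is a triple $(A,B,C)\in[\bar A]\times[\bar B]\times[\bar C]$.

Input $i$ costs $c_u(i)\in[0,\infty)$, and output $j$ costs $c_y(j)\in[0,\infty)$. Feeding output $j$ to input $i$ costs $c_f(i,j)\in[0,\infty]$, where $\infty$ means that the connection is unavailable. A *link* is a pair $(i,j)$ with $c_f(i,j)<\infty$.

Given a set $\mathcal F$ of links, a real $p\times m$ gain $K$ is *admissible* if it vanishes outside $\mathcal F$. The *fixed modes* of an instance are the elements of

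$$\bigcap_{K\text{ admissible}}\sigma(A+BKC),$$

where $\sigma$ denotes the spectrum. We call $\mathcal F$ *feasible* if some instance has no fixed mode. This is the meaning of having no *structurally fixed modes*.

### Problem Statement

$\mathcal P_1$: Find inputs $\mathcal I$, outputs $\mathcal J$ and a feasible set of links $\mathcal F\subseteq\mathcal I\times\mathcal J$ that minimize

$$\sum_{i\in\mathcal I}c_u(i)+\sum_{j\in\mathcal J}c_y(j)+\sum_{(i,j)\in\mathcal F}c_f(i,j). \tag{1}$$

An input or output that occurs in no link of $\mathcal F$ has no effect on $BKC$, and dropping it does not increase (1). We may therefore take $\mathcal I$ and $\mathcal J$ to be exactly the inputs and outputs that occur in $\mathcal F$. We write $\operatorname{cost}(\mathcal F)$ for the resulting value of (1). Adding links never decreases it.

Two related problems are also considered in [2].

$\mathcal P_1^{\rm I/O}$: Minimize $\sum_{i\in\mathcal I}c_u(i)$ over the sets $\mathcal I$ for which $(A,B(\mathcal I))$ is controllable for some $A\in[\bar A]$ and $B\in[\bar B]$. Here $B(\mathcal I)$ consists of the columns indexed by $\mathcal I$. ⋄

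$\mathcal P_1^{\rm CC}$: Minimize $\sum_{(i,j)\in\mathcal F}c_f(i,j)$ over the feasible sets $\mathcal F$. ⋄

## III. PRELIMINARIES AND TERMINOLOGY

### Computational Complexity

The set cover problem gives sets $T_1,\dots,T_p$ with union $\{1,\dots,n\}$ and asks for a smallest subfamily with the same union. It is NP-hard [14].

### Structural Systems

The pattern $\bar A$ is *irreducible* if, for every nonempty proper subset $S\subset\{1,\dots,n\}$, there are $s\in S$ and $r\notin S$ with $\bar A_{rs}=1$. This is equivalent to strong connectivity of its digraph. Taking complements shows that $\bar A^T$ is then irreducible too.

A link $(i,j)$ is *effective* if column $i$ of $\bar B$ and row $j$ of $\bar C$ are both nonzero.

A collection of matrices is *generic* if its free entries satisfy no nonzero polynomial equation with rational coefficients. Generic choices exist, because there are countably many such equations and each defines a null set. We use the basic property of transcendence degree:

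> A field generated over $\mathbb Q$ by $q-1$ numbers cannot contain $q$ algebraically independent numbers.

Eigenvalues and eigenvectors may be complex, and eigenvectors are nonzero.

**Lemma 1.** Let $b$ be a column vector and $c$ a row vector. If $\lambda$ is an eigenvalue of both $A$ and $A+bc$, then $A$ has, for this $\lambda$, either a left eigenvector $w$ with $w^Tb=0$ or a right eigenvector $v$ with $cv=0$. ⋄

### Optimal Assignment Problem

An *assignment* of a $k\times k$ matrix with entries in $[0,\infty]$ is a set of positions, one in each row and one in each column. Its *weight* is the sum of the entries in those positions, and it is *finite* if its weight is finite. An assignment of minimum weight can be found with $O(k^3)$ arithmetic operations and comparisons [15]. To handle $\infty$, replace it by a number larger than the sum of all finite entries.

Consider the matrix

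$$N=\begin{bmatrix}A&B&0\\0&-I_p&K\\C&0&-I_m\end{bmatrix},$$

with rows and columns labeled $x_1,\dots,x_n,u_1,\dots,u_p,y_1,\dots,y_m$. Its kernel equations are $y=Cx$, $u=Ky$ and $Ax+Bu=0$. Hence

$$N\text{ is singular}\iff 0\in\sigma(A+BKC). \tag{2}$$

The cost matrix $H$ has the same layout as $N$. It is obtained by writing

- $0$ for each free entry of $A$ and for each diagonal entry $-1$;
- $c_u(i)$ for each free entry in column $i$ of $B$;
- $c_y(j)$ for each free entry in row $j$ of $C$;
- $c_f(i,j)$ for $K_{ij}$;
- $\infty$ everywhere else.

Let $H_A$ be the upper left $n\times n$ block of $H$. For a finite assignment $M$ of $H$, define its set of links by

$$\mathcal F(M)=\{(i,j):(u_i,y_j)\in M\}.$$

## IV. MAIN RESULTS

We first state the two theorems of [2] on $\mathcal P_1$, and then the two facts from which the second follows.

**Theorem 1.** For general $\bar A$, problem $\mathcal P_1$ is NP-hard, even with a single output and all costs equal to one. ⋄

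---

**Algorithm 1** (after [2])

**Input:** Patterns $\bar A,\bar B,\bar C$ with $\bar A$ irreducible, and costs $c_u,c_y,c_f$.

1. Decide whether $H_A$ has a finite assignment.
2. **If** it does, let $\mathcal F^*=\{(i,j)\}$, where $(i,j)$ minimizes $c_u(i)+c_y(j)+c_f(i,j)$ among the effective links. If there is no effective link, report infeasibility.

   **Otherwise**, compute a minimum weight assignment $M^*$ of $H$. If it is finite, let $\mathcal F^*=\mathcal F(M^*)$. If not, report infeasibility.

**Output:** $\mathcal F^*$, with the inputs $\mathcal I^*$ and outputs $\mathcal J^*$ that occur in it.

---

**Theorem 2.** Let $\bar A$ be irreducible. Algorithm 1 returns an optimal solution of $\mathcal P_1$ when a feasible one exists, and reports infeasibility otherwise. It uses $O((n+m+p)^3)$ operations. ⋄

**Remark 1.** The matrix $H$ is the transpose of the matrix $\mathcal C^*$ in [2]. Algorithm 1 is the algorithm printed there, with two corrections.

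First, [2] minimizes over all pairs $(i,j)$ in the first case. This agrees with our rule unless $\bar B$ has a zero column or $\bar C$ has a zero row, and then the restriction to effective links is needed. For example, take $\bar A=\bar C=[1]$, $\bar B=[1\ \ 0]$, $c_u=(1,0)$ and all other costs zero. The unrestricted rule selects the disconnected input.

Second, the diagonal positions $(u_i,u_i)$ and $(y_j,y_j)$ must be ignored when $\mathcal I^*$ and $\mathcal J^*$ are read from $M^*$, as the proof in [2] intends. ⋄

The next lemma is the only place where irreducibility enters.

**Lemma 2.** Let $\bar A$ be irreducible, let $\bar c$ be a nonzero row pattern, and let $(A,c)\in[\bar A]\times[\bar c]$ be generic. Then $cv\ne0$ for every right eigenvector $v$ of $A$ whose eigenvalue is nonzero. ⋄

It leads to the following description of the feasible sets.

**Proposition 1.** Let $\bar A$ be irreducible. A set of links $\mathcal F$ is feasible if and only if

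a) $\mathcal F$ contains an effective link, and

b) $\mathcal F\supseteq\mathcal F(M)$ for some finite assignment $M$ of $H$. ⋄

In each case of Algorithm 1, one of these conditions is redundant, and the algorithm meets the other at least cost. The two remaining results of [2] are special cases.

**Theorem 3.** If $\bar A$ is irreducible, Algorithm 1 solves $\mathcal P_1^{\rm I/O}$ when it is run with $\bar C=I_n$, $c_y=0$ and $c_f=0$. ⋄

**Theorem 4.** If $\bar A$ is irreducible, Algorithm 1 solves $\mathcal P_1^{\rm CC}$ when it is run with $c_u=0$ and $c_y=0$. ⋄

## V. AN ILLUSTRATIVE EXAMPLE

### Example 1

Let

$$A=\begin{bmatrix}0&a_{12}&a_{13}\\a_{21}&0&0\\a_{31}&0&0\end{bmatrix},\quad B=\begin{bmatrix}b_1&0\\0&b_2\\0&0\end{bmatrix},\quad C=\begin{bmatrix}c_1&0&0\\0&0&c_2\end{bmatrix}.$$

Give each input and output cost $1$, and let $c_f(1,1)=1$, $c_f(1,2)=c_f(2,1)=2$ and $c_f(2,2)=5$.

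The pattern of $A$ is irreducible and all four links are effective, so any one link generically moves both nonzero modes. However, $H_A$ has no finite assignment, and

$$\det N=\pm\,a_{12}\,a_{31}\,b_2\,K_{22}\,c_2 .$$

Thus $H$ has exactly one finite assignment, and Algorithm 1 returns $\{(2,2)\}$ at cost $7$. Every set of links that omits $(2,2)$ leaves zero as a fixed mode.

The example also shows why Lemma 2 excludes the eigenvalue zero: the first output does not see the kernel vector $(0,a_{13},-a_{12})^T$.

### Example 2

Now make $a_{22}$ a free entry. The positions of $a_{13},a_{22},a_{31}$ form a finite assignment of $H_A$. The first case of Algorithm 1 applies and returns $\{(1,1)\}$ at cost $3$.

## VI. CONCLUSIONS AND FURTHER RESEARCH

For an irreducible plant, the co-design theorem of [2] follows from a parameter count for the nonzero modes and a determinant expansion for the zero mode. The count uses the fact that distinct equations contain distinct parameters. It would be interesting to know how much of the argument survives when parameters are shared, as in [6].

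## APPENDIX

### Proof of Lemma 1

Choose nonzero $w$ and $v$ with $w^TA=\lambda w^T$ and $(A+bc)v=\lambda v$. Multiplying the second equation by $w^T$ gives $(w^Tb)(cv)=0$. If $w^Tb\neq0$, then $cv=0$, and the second equation reads $Av=\lambda v$. ∎

### Proof of Theorem 1

Given a set cover instance, take $\bar A=I_n$ and $\bar C=[1\ \cdots\ 1]$. Let $\bar B_{ri}=1$ exactly when $r\in T_i$, and let all costs be one. Every set of links has the form $\mathcal I\times\{1\}$, and it costs $2|\mathcal I|+1$ if it is nonempty. It suffices to show that this set is feasible exactly when the $T_i$ with $i\in\mathcal I$ form a cover.

If some $r$ is uncovered, then row $r$ of $BKC$ always vanishes, so $A_{rr}$ is a fixed mode of every instance.

If they form a cover, take $A=\operatorname{diag}(1,\dots,n)$, $B=\bar B$ and $C=\bar C$, and let $K$ be the indicator vector of $\mathcal I$. The vectors $b=BK$ and $c=C$ have no zero entry, and every left or right eigenvector of $A$ is a multiple of a coordinate vector. By Lemma 1, the closed-loop matrices $A$ and $A+bc$ share no eigenvalue. ∎

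### Proof of Lemma 2

Suppose that

$$Av=\lambda v,\qquad cv=0,\qquad \lambda\ne0,\quad v\neq0 .$$

Let $S=\{s:v_s\ne0\}$, and scale $v$ so that one coordinate equals $1$. Call one of these $n+1$ scalar equations *active* if its left side contains a free entry multiplied by some $v_s$ with $s\in S$.

At least $|S|+1$ equations are active. The equations $(Av)_r=\lambda v_r$ with $r\in S$ are active, because their right sides are nonzero. If $S\neq\{1,\dots,n\}$, irreducibility supplies a further one with $r\notin S$. If $S=\{1,\dots,n\}$, then $cv=0$ is a further one.

Solve each of these $|S|+1$ equations for one such free entry. Different equations involve disjoint sets of free entries. Hence all $q$ free entries of $(A,c)$ lie in the field generated over $\mathbb Q$ by the $q-|S|-1$ unsolved entries, the number $\lambda$, and the $|S|-1$ other nonzero coordinates of $v$. These are $q-1$ generators, which contradicts genericity. ∎

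### Proof of Proposition 1

Regard the free entries of $A,B,C$ and of the admissible gain $K$ as indeterminates. The nonzero terms in the permutation expansion of $\det N$ correspond to the finite assignments $M$ of $H$ with $\mathcal F(M)\subseteq\mathcal F$. These terms do not cancel, because a monomial determines $M$: it lists the free entries used, and in every other row $M$ uses the diagonal $-1$. So b) says exactly that $\det N$ is a nonzero polynomial.

If a) fails, then $BKC=0$ always, and every eigenvalue of $A$ is fixed. If b) fails, then $0$ is a fixed mode of every instance, by (2).

Conversely, assume a) and b), and choose $(A,B,C,K)$ generic. Then $\det N\neq0$, so $0$ is not a fixed mode of $(A,B,C)$, by (2). Let $(i,j)\in\mathcal F$ be effective, let $b$ be column $i$ of $B$, and let $c$ be row $j$ of $C$. The admissible gains $0$ and $e_ie_j^T$ give the closed-loop matrices $A$ and $A+bc$. For $\lambda\ne0$, Lemma 2 applied to $(A^T,b^T)$ and to $(A,c)$ excludes both alternatives of Lemma 1. These two matrices therefore share no nonzero eigenvalue, and no mode is fixed. ∎

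### Proof of Theorem 2

Let $M$ be a finite assignment of $H$, and look at row and column $u_i$. Either $M$ uses their common diagonal zero, or it uses exactly one link at input $i$ and exactly one entry $c_u(i)$, placed at a free entry of $B$. The same holds for each output. Hence every link of $\mathcal F(M)$ is effective, and

$$\text{the weight of }M\text{ equals }\operatorname{cost}(\mathcal F(M)). \tag{3}$$

Moreover, the finite assignments with $\mathcal F(M)=\emptyset$ are exactly the finite assignments of $H_A$ extended by the diagonal zeros.

If $H_A$ has a finite assignment, condition b) of Proposition 1 therefore holds for every $\mathcal F$. The feasible sets are those that contain an effective link, so a cheapest effective link is optimal.

Otherwise every $\mathcal F(M)$ is nonempty, so b) implies a). The feasible sets are those that contain some $\mathcal F(M)$, so $\mathcal F(M^*)$ is optimal by (3).

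In both cases, the algorithm reports infeasibility exactly when there is no feasible set. It solves at most two assignment problems of order at most $n+m+p$, and its remaining work is quadratic. ∎

### Proof of Theorem 3

We use two textbook facts, which are needed only here. An uncontrollable pair $(A,B)$ has a left eigenvector $w$ of $A$ with $w^TB=0$ [16]. For a controllable real pair, a real gain $K$ can give $A+BK$ any real monic characteristic polynomial of degree $n$ [17].

Let $\mathcal F$ be feasible, let $\mathcal I$ be its set of inputs, and take an instance with no fixed mode. Then $(A,B(\mathcal I))$ is controllable, since otherwise the eigenvalue of the vector $w$ above would be fixed.

Conversely, let $(A,B(\mathcal I))$ be controllable and take $C=I_n$. Some gain moves the spectrum off $\sigma(A)$, so $\mathcal I\times\{1,\dots,n\}$ is feasible.

In both directions the cost is $\sum_{i\in\mathcal I}c_u(i)$. By Theorem 2, the set $\mathcal I^*$ is optimal, and infeasibility is reported correctly. ∎

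### Proof of Theorem 4

When $c_u=0$ and $c_y=0$, problems $\mathcal P_1$ and $\mathcal P_1^{\rm CC}$ have the same feasible sets of links and the same objective. Theorem 2 applies. ∎
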